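# A Short Proof That Diagonal Pivots Suffice in a Single Commodity Spatial Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Lee proved that parametric principal pivoting, with the vector of ones as parametric vector, needs only 1 × 1 diagonal pivots on the linear single commodity spatial equilibrium model. The network is complete, and the costs are nonnegative and satisfy the triangle inequality. We give a short, self-contained proof, valid for degenerate data and every tie-breaking rule. A five-node example shows that completeness cannot simply be dropped.

## 1. INTRODUCTION

In the report [6], Pang and Lee computed the equilibrium prices of Glassey's spatial model [4] by the parametric principal pivoting algorithm (see Cottle [3]). The matrix of the problem is positive semi-definite but singular, so the general algorithm has to provide for 2 × 2 block pivots. Their principal result (the first of two statements numbered Theorem 17 in [6]) says that no block pivot occurs when the parametric vector consists of ones. Their special-purpose algorithm rests on this fact.

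The proof in [6], the only one known to us, first characterizes the nonsingular principal submatrices in terms of forests. It then uses two general facts about block pivots, three lemmas on arcs that close a cycle, and an induction on the ratio test which excludes transshipment.

Our aim is to replace that chain with one observation. At a positive value of the parameter, the arcs with zero slack all cross a single cut in the same direction. The entries of any circulation on these arcs therefore sum to zero. A zero pivot would produce such a circulation whose entries have a positive sum. The argument needs no forests, cycle cases, determinants, matrix inverses or comparisons of ratios.

Several ingredients have precedents. The absence of transshipment is due to Glassey [4] for a suitable equilibrium, and to Pang and Lee [6, Theorem 13] for the basic arcs. The latter authors also give the factorization $M=A^TDA$, and they observe in the proof of their Lemma 16 that the parameter cancels around an alternating cycle. The link between zero pivots and linear dependence is standard in parametric quadratic programming (see Best [2] and, more recently, Bemporad and Tatarenko [1, Section 3]). An analogue of our Lemma 1(b) is known for the lasso, where it follows directly from the optimality conditions (see Tibshirani [7, Section 2.1]). What shortens the proof here is that transshipment is excluded at once for *all* arcs with zero slack, the entering arc included, by feasibility alone.

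The paper is arranged as follows. Section 2 describes the model and the algorithm. Section 3 proves the observation above, and Section 4 deduces the theorem. An appendix gives a counterexample on an incomplete network.

## 2. PRELIMINARIES

**2.1 Model Formulation.** Let the regions $1,\dots,N$ be the nodes of a complete digraph, whose arcs are the ordered pairs of distinct nodes. Region $\alpha$ has a price $a_\alpha$ in the absence of trade and a weight $b_\alpha>0$. The unit transportation costs satisfy

$$c_{\alpha\beta}\ge 0,\qquad c_{\alpha\gamma}\le c_{\alpha\beta}+c_{\beta\gamma}. \tag{1}$$

Let $A$ be the node-arc incidence matrix. Its column $(\alpha,\beta)$ has $+1$ at the tail $\alpha$ and $-1$ at the head $\beta$. Put $D=\operatorname{diag}(b_\alpha)$. A flow vector $z$ produces the net exports $Az$ and the prices $\pi=a+DAz$. It is an equilibrium if the slack $w=c+A^T\pi$ satisfies

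$$w\ge0,\qquad z\ge0,\qquad z^Tw=0.$$

This is the linear complementarity problem of [6], with $q=c+A^Ta$ and $M=A^TDA$.

**2.2 Parametric Principal Pivoting.** Let $e$ be the vector of ones. The algorithm works with the system

$$w=q+\lambda e+Mz=c+\lambda e+A^T\pi \tag{2}$$

and lowers $\lambda$ from a large value to $0$. It keeps a set $J$ of arcs. For $k\in J$, the *basic* variable $\xi_k$ is $z_k$ and the *nonbasic* variable $\eta_k$ is $w_k$. For $k\notin J$ the roles are reversed. The current *tableau* is (2) in the equivalent form

$$\xi=\bar q+\lambda\bar p+\bar M\eta. \tag{3}$$

Its *basic solution* at $\lambda$ is obtained by setting $\eta=0$.

**The Algorithm.**

*Step 0 (Initialization).* Take $J=\emptyset$.

*Step 1 (Ratio test).* Compute $\lambda^*=\max\{-\bar q_k/\bar p_k:\bar p_k>0\}$, where $\max\emptyset=-\infty$. If $\lambda^*\le0$, stop and return the basic solution at $0$. Otherwise let $r$ be any maximizing arc.

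*Step 2 (Diagonal pivot).* If $\bar m_{rr}\ne0$, exchange $\xi_r$ and $\eta_r$, update $J$ and the tableau, and return to Step 1.

*Step 3 (Block pivot).* If $\bar m_{rr}=0$, the general algorithm makes a 2 × 2 block pivot or reports infeasibility. We shall show that this step is never reached, so its details are immaterial.

We recall why the ratio test preserves feasibility. Suppose that the basic solution is nonnegative at some $\mu>0$, as it is initially for large $\mu$. Then $\lambda^*\le\mu$, and the basic solution is nonnegative for $\lambda^*\le\lambda\le\mu$. Indeed, rows with $\bar p_k>0$ are nonnegative for $\lambda\ge\lambda^*$, and the other rows are nonnegative for $\lambda\le\mu$. A diagonal pivot does not change the basic solution at $\lambda^*$, since $\xi_r=\eta_r=0$ there. The next tableau may thus take $\mu=\lambda^*$.

Hence, as long as all previous pivots have been diagonal, Step 1 either returns an equilibrium or selects an arc $r$ such that

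$$\lambda^*>0,\quad \bar p_r>0,\quad\text{and the basic solution at }\lambda^*\text{ has } w\ge0,\ \ w_{J\cup\{r\}}=0. \tag{4}$$

## 3. A BASIC PROPERTY OF THE ARCS WITH ZERO SLACK

The parameter adds $\lambda$ to every cost, so for $\lambda>0$ it makes the triangle inequality strict. This has the following consequence.

**Lemma 1.** *Let $(w,z)$ satisfy (2) with $\lambda>0$ and $w\ge0$. Let $K$ be a set of arcs with $w_K=0$.*

*(a) No node is both the head of an arc in $K$ and the tail of an arc in $K$.*

*(b) If a vector $v$ vanishes outside $K$ and $Av=0$, then $e^Tv=0$.*

**Proof.** For any two arcs $(\alpha,\beta)$ and $(\beta,\gamma)$, equation (2) gives

$$w_{\alpha\beta}+w_{\beta\gamma}=\pi_\alpha-\pi_\gamma+c_{\alpha\beta}+c_{\beta\gamma}+2\lambda.$$

By (1), the right side is at least $2\lambda$ if $\gamma=\alpha$, and at least $w_{\alpha\gamma}+\lambda$ otherwise. It is therefore positive, which proves (a).

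Let $S$ be the set of tails of arcs in $K$. By (a), each arc in $K$ has its tail in $S$ and its head outside $S$. Hence $e^Tv=\sum_{\alpha\in S}(Av)_\alpha=0$. Q.E.D.

## 4. APPLICATION TO THE PARAMETRIC PRINCIPAL PIVOTING ALGORITHM

We can now prove the theorem of Pang and Lee.

**Theorem 2.** *For the model of Section 2.1 and the parametric vector $e$, every pivot entry $\bar m_{rr}$ selected by the algorithm is positive, however ties are broken. In particular, all pivots are 1 × 1 diagonal.*

**Proof.** Consider an arc $r$ selected after diagonal pivots only, so that (4) holds. Put $K=J\cup\{r\}$.

In (3), increase $\eta_r$ by one while holding $\lambda$ and the other nonbasic variables fixed. Let $v$ be the resulting change in $z$. By (2), the change in $w$ is $Mv$. The vector $v$ vanishes outside $K$. For $k\neq r$, one of $v_k$ and $(Mv)_k$ is the change in $\eta_k$, which is zero. For $k=r$, these two numbers are $1$ and $\bar m_{rr}$ in some order. Therefore

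$$\bar m_{rr}=v^TMv=(Av)^TD(Av)\ge0.$$

Suppose that $\bar m_{rr}=0$. Then $Av=0$, and Lemma 1(b), applied at $\lambda^*$, gives $e^Tv=0$. Also $Mv=0$, so the variable we increased cannot be $w_r$. Thus $v_r=1$ and $\xi_r=w_r$. The basic solution has $w_J=0$ at every $\lambda$, so by (2) it satisfies

$$\bar q_r+\lambda\bar p_r=w_r=v^Tw=v^Tc+\lambda\,e^Tv+(Av)^T\pi=v^Tc$$

for every $\lambda$. This contradicts $\bar p_r>0$. Q.E.D.

Theorems 12 and 13 of [6], which are steps in the original proof, now follow as by-products.

**Corollary 3.** *In the setting of Theorem 2, the set $J$ never contains two arcs $(\alpha,\beta)$ and $(\beta,\gamma)$. Nor does it contain a cycle, even if directions are ignored.*

**Proof.** Each new set $J$ is contained in the preceding set $K$, to which Lemma 1(a) applies. If $J$ contained a cycle, a signed unit flow around it would be a nonzero vector $u$, supported on $J$, with $Au=0$. Adding $u$ to $z$ would preserve (2) and change $\xi$ without changing $\eta$ or $\lambda$, contrary to (3). Q.E.D.

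**Remarks.** First, Theorem 2, like the original, concerns the type of the pivots. For finite termination under degeneracy, [6] appeals to a tie-breaking rule such as that of Graves [5]. Theorem 2 holds under every rule.

Second, the only property of $D$ we used is that $y^TDy>0$ for $y\ne0$. The results therefore hold for every such matrix, diagonal or not, symmetric or not.

Third, completeness served only to supply the arc $(\alpha,\gamma)$ in Lemma 1. It is enough that the costs be nonnegative and that any two arcs $(\alpha,\beta)$, $(\beta,\gamma)$ with $\alpha\ne\gamma$ be accompanied by an arc $(\alpha,\gamma)$ of cost at most $c_{\alpha\beta}+c_{\beta\gamma}$.

**Conclusion.** When the pivot entry is zero, the slope $\bar p_r$ of the pivot row is the sum of the entries of a circulation on arcs with zero slack. The triangle inequality forces this sum to vanish, whereas the ratio test selects only rows with positive slope. This is why block pivots never occur.

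## APPENDIX

Pang and Lee give their proofs for the complete digraph, but remark in [6, Section 2.1] that the results carry over to arbitrary digraphs. We show that Theorem 2 does not, if the same algorithm is run on the given arcs.

Take five nodes, $D=I$ and $a=(-1,2,4,7,3)$, with the following arcs.

| arc | (1,2) | (2,3) | (3,4) | (1,5) | (5,4) |
|---|---|---|---|---|---|
| cost | 1 | 1 | 1 | 2 | 2 |

These costs extend to all pairs so as to satisfy (1): place the nodes at positions $0,1,2,3,5$ on a circle of circumference $7$ and measure distance along the circle.

**Proposition 4.** *On this instance, no run of the algorithm terminates using diagonal pivots alone.*

**Proof.** By the feasibility argument of Section 2.2, such a run would give a nonnegative complementary solution $(w(\lambda),z(\lambda))$ of (2) that is continuous on $[0,\infty)$.

We first determine the solutions at $\lambda=1$. For $0\le t\le1$, the flow $z^t=(t,t,t,1-t,1-t)$ gives $\pi=(0,2,4,6,3)$ and $w=0$. Any solution $(w,z)$ at $\lambda=1$ therefore has $w=M(z-z^0)$, and

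$$\|A(z-z^0)\|^2=(z-z^0)^Tw=-(z^0)^Tw\le0.$$

Hence $Az=Az^0$, which forces $z=z^t$ for some $t$. Write $z(1)=z^t$.

Next, (2) implies the identity

$$w_{12}+w_{23}+w_{34}-w_{15}-w_{54}=\lambda-1. \tag{5}$$

For $\lambda>1$, one of the first three slacks is positive, so $z_{12}z_{23}z_{34}=0$. Continuity gives $t=0$. For $\lambda<1$, one of the last two slacks is positive, so $z_{15}z_{54}=0$. Continuity gives $t=1$, a contradiction. Q.E.D.

For example, the algorithm may bring in $(1,5)$ and $(5,4)$ at $\lambda=2$, followed by $(2,3)$ and $(1,2)$ at $\lambda=1$. The tableau row of $w_{34}$ is then (5). It attains the maximum ratio $1$ and has a zero diagonal entry.
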